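# The Value of One More Agent in Agent-based Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

AgentNet classifies an $n$-node graph by letting $k$ agents walk on it from independent, uniformly random nodes. Two agents can be much faster than one. We show that a single extra agent can remain decisive up to about $\sqrt n$ agents, and no further. For every $k\le\sqrt n/\operatorname{polylog} n$ we construct two connected bounded-degree graphs with node features that $k+1$ agents distinguish in polylogarithmically many steps. With $k$ agents, even globally communicating ones, beating random guessing by a given constant takes $\tilde\Omega(\max\{n/k^3,(n/k^2)^{1/3}\})$ steps. For fixed $k$ the gap is $O(\log n)$ against $\Omega(n)$. Conversely, on connected bounded-degree graphs, $k\ge\sqrt n$ agents match $\ell$ steps of $k+1$ agents in $O(\ell^2)$ steps, up to an arbitrarily small constant error. If the features lead from every node to a common node in polylogarithmically many steps and $k\le n^{1/4}$, the bound $n/k^3$ is tight up to polylogarithmic factors. All results concern expressiveness with unrestricted update functions.

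## 1 Introduction

Graph neural networks usually process every node of their input, although a small part of a graph often determines its class. AgentNet, introduced by Martinkus, Papp, Schesch and Wattenhofer [1], avoids this. It places $k$ agents on random nodes, lets each walk and leave marks for $\ell$ steps, and pools what they have seen. Its cost is governed by the product $k\ell$.

This raises the question of whether steps can replace agents. Martinkus et al. show that they sometimes cannot: two agents can recognize a subgraph in $\ell$ steps that one agent cannot recognize in any given constant multiple of $\ell$ steps. However, a lone agent is a special case, because it has nobody to meet. One might expect that a team of a thousand agents would hardly notice the loss of one member.

We show that this expectation is wrong. For every fixed $k$ there are connected graphs that $k+1$ agents distinguish in $O(\log n)$ steps, while $k$ agents learn almost nothing in $\Omega(n)$ steps. A polynomial gap remains for $k=n^\kappa$ whenever $\kappa<1/2$. Our graphs encode a linear system in which the agents collect one equation wherever two of their paths merge. The equations collected by $k+1$ agents are contradictory in one of the two graphs, while those available to $k$ agents are consistent in both.

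We also show where the effect ends. On connected bounded-degree graphs, $k\ge\sqrt n$ agents can replace a missing colleague at a quadratic cost in steps. For $k\le n^{1/4}$, we determine the cost up to polylogarithmic factors on graphs whose features point to a nearby common node, as they do in the example of [1].

## 2 Related work

### 2.1 Expressiveness hierarchies

The closest result is Theorem 12 of [1], the separation of two agents from one. Its proof introduces *one-way trees*, which are easy to climb and exponentially hard to descend. We use them as a building block. Lemma 11 of [1] also compares several agents with a single one. We know of no earlier result of this strength separating $k+1$ agents from $k\ge2$.

Nerem et al. [2] prove strict hierarchies, at a fixed error level, in the number of colors and trials of message-passing networks with random features. A classical analogue for automata is the head hierarchy of Yao and Rivest [3].

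### 2.2 Sublinear algorithms

We encode linear equations with the gadgets of Cai, Fürer and Immerman [4]. Locally consistent linear systems give query lower bounds in property testing [5], and generic equations give threshold secret sharing [6]. Our agents can reach only a few variables each, so we also use the fact that random points in two dimensions can be matched to nearby grid points [7, 8]. We prove the version we need with electrical flows, in the spirit of [9].

### 2.3 Random walks and sample amplification

Obtaining a uniform node by crawling a graph is expensive in general [10]. Our simulations only need $k+1$ nodes that look uniform *jointly*. This is sample amplification in the sense of Axelrod et al. [11], who show that on a domain of size $n$ one sample can be added to $\Theta(\sqrt n)$ given ones. Feldman et al. [12] give a $\chi^2$ bound for duplicating a sample. For the uniform distribution, our Lemma 13 extends this bound to arbitrary transition kernels. Our analysis of parallel walks uses a two-walk potential of the kind studied in [13].

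## 3 AgentNet model

Graphs are simple and undirected, and nodes carry features. The $k$ agents have distinct IDs and start at independent uniform nodes. In each step, every agent writes on its node, reads that node and the multiset of neighboring states, and then stays or moves to a neighbor. Neighbors with equal states are equally likely to be chosen. After $\ell\ge1$ steps, a readout of the agents' states outputs 0 or 1.

As in the analysis of [1], the update functions and the readout are unrestricted. We also allow transition probabilities 0 and 1, which a softmax approximates arbitrarily well. An agent can therefore mark nodes with its ID and the time, retrace any marked trail, and run a depth-first search. It can toss a biased coin in two steps by randomly staying or moving. The readout can reconstruct the subgraph induced by all visited nodes, since any equality or adjacency between two visits is seen at the later one.

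**Definition 1.** For graphs $G_0,G_1$, the *advantage* $\mathrm{Adv}_k(\ell)$ is the supremum of
$$\Pr[\text{output }1\mid G_1]-\Pr[\text{output }1\mid G_0]$$
over all AgentNets with $k$ agents and $\ell$ steps. The network may depend on the pair.

Our lower bounds also hold for *centralized teams*, in which one controller sees all observations immediately and directs all agents. This covers the global communication used in the implementation of [1].

## 4 Theoretical analysis

We first give the separations and then the simulations that limit them. The proofs are in Appendices A and B. Throughout, $\Lambda=\log_2(2k)$, and tildes hide factors polylogarithmic in $n$.

### 4.1 Separating $k+1$ agents from $k$

In the example behind Theorem 12 of [1], the features guide all agents to one node. We give this property a name.

**Definition 2.** A pair of graphs is *$D$-signposted* if each graph has a node, its *hub*, and a single rule that reads only features takes an agent from any node to the hub in at most $D$ steps and stops there.

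**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. For all $k\ge1$ and $n\ge Ck^2\Lambda^6$ there are connected graphs $G_0,G_1$ of maximum degree at most 14, with the same number of nodes, between $n/3$ and $n$, such that*

1. *$\mathrm{Adv}_{k+1}(\ell)\ge1-\varepsilon$ for some $\ell\le C\Lambda^6\log n$;*
2. *$\mathrm{Adv}_k(\ell)\le\varepsilon$, even for centralized teams, whenever*
$$\ell\le\frac1C\max\left\{\frac{n}{k^3\Lambda^6},\ \Big(\frac{n}{k^2\Lambda^8}\Big)^{1/3}\right\}.$$

*The number of distinct features is bounded in terms of $k$ and $\varepsilon$. If only the first term of the maximum is kept, the pair can also be made $(C\Lambda^4\log n)$-signposted.*

It would not suffice to write shares of a secret bit on the nodes. The network knows both graphs, so one share could already identify the input. Our construction combines three ideas instead.

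First, the agents climb a forest of $R$ binary trees whose edges are chains of one-way trees. Each inner vertex has a linear equation that can be read only by visiting both of its children. Typically $k$ agents obtain at most $k-R$ equations, and $k+1$ agents obtain at least $k+1-R$.

Second, there are exactly $k-R$ unknowns. Any solution of the collected equations gives a symmetry that makes the two graphs look identical to the agents.

Third, the roots lie on a two-dimensional torus and share unknowns only with their neighbors. Two dimensions suffice to absorb the fluctuations of the random placement. They also allow only $\tilde O(\ell^2)$ agents to gather for a joint search, which gives the cube root.

**Corollary 4.** *For fixed $k$ and $\varepsilon$ there are arbitrarily large pairs of connected bounded-degree $n$-node graphs on which $k+1$ agents reach advantage $1-\varepsilon$ in $O(\log n)$ steps, while $k$ agents need $\Omega(n)$ steps to exceed advantage $\varepsilon$.*

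This is Theorem 3 with constant $k$. The bound $\Omega(n)$ is optimal, since one agent reads a connected graph completely in $2n$ steps.

A variant of the construction shows that doubling the team can be decisive for almost the whole range of $k$.

**Theorem 5.** *For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. For all $k\ge1$ and $n\ge Ck\Lambda^6$ there are connected graphs of maximum degree at most 14, with the same number of nodes, between $n/3$ and $n$, such that $\mathrm{Adv}_{2k}(\ell)\ge1-\varepsilon$ for some $\ell\le C\Lambda^6\log n$, while $\mathrm{Adv}_k(\ell)\le\varepsilon$ for all $\ell\le n/(Ck\Lambda^7)$, even for centralized teams.*

Halving the team thus raises the number of node visits from $\tilde O(k)$ to $\tilde\Omega(n)$.

### 4.2 Simulating a missing agent

One agent can play two roles by shuttling between two positions. The difficulty is to find a plausible starting node for the second role. A random walk from its own start is enough, and the larger the team, the shorter this walk can be.

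In the next two theorems, $G_0,G_1$ are connected $n$-node graphs of maximum degree at most $\Delta$, and $\eta\in(0,1)$. Constants depend only on $\Delta$ and $\eta$.

**Theorem 6.** *For all $k$ and $\ell$, we have $\mathrm{Adv}_k(\ell')\ge\mathrm{Adv}_{k+1}(\ell)-\eta$ for some $\ell'=O(\ell^2+\ell n^2/k^4)$. In particular, $\ell'=O(\ell^2)$ when $k\ge\sqrt n$.*

Consider $k=n^\kappa$ on connected bounded-degree graphs. By Theorems 3 and 6, losing one agent can turn polylogarithmically many steps into polynomially many exactly when $\kappa<1/2$.

On signposted graphs, the agents can meet at the hub and share the work of the random walk.

**Theorem 7.** *If the pair is $D$-signposted and $k\le n^{1/4}$, then $\mathrm{Adv}_k(\ell')\ge\mathrm{Adv}_{k+1}(\ell)-\eta$ for some $\ell'=O(D\ell+D^3n/k^3)$.*

For polylogarithmic $D$ and $\ell$, this matches the signposted case of Theorem 3. The worst-case cost of the missing agent is then $\tilde\Theta(n/k^3)$ steps.

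Finally, for small $\varepsilon$, the bound $O(\log n)$ in Corollary 4 is optimal too.

**Lemma 8.** *Fix $k,\Delta,\varepsilon$, and consider pairs of $n$-node graphs of maximum degree at most $\Delta$. If $\mathrm{Adv}_{k+1}(\ell)\ge1-\varepsilon$ with $\ell=o(\log n)$, then $k$ agents reach advantage $1-(2\varepsilon)^{1/4}-o(1)$ in $n^{o(1)}$ steps.*

## 5 Conclusion

The number of agents in AgentNet is a resource that steps cannot cheaply replace. On connected bounded-degree graphs, one agent can make a polynomial difference in teams of size $n^\kappa$ for every $\kappa<1/2$, and this threshold is exact. The cost is determined for constant $k$, and up to polylogarithmic factors for polylogarithmically signposted graphs with $k\le n^{1/4}$. In general, for polylogarithmic $\ell$, it lies between $\tilde\Omega(\max\{n/k^3,(n/k^2)^{1/3}\})$ and $\tilde O(1+\min\{n,n^2/k^4\})$. We leave this remaining gap open.

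## A Proofs for Section 4.1

We use two properties of AgentNets, which centralized teams share. First, feature-preserving isomorphisms preserve the distribution of runs. Second, fix the starting nodes and all random choices, and modify the graph. Then the run is unchanged until an agent visits a node whose feature, incident edges or neighboring features were modified.

In this appendix $\delta=\varepsilon/4$, and constants may depend on $\varepsilon$.

### A.1 The construction

The parameters are positive integers $h,J,m$, a power of two $s\ge2$, and a *backbone*. The backbone is a connected graph of maximum degree at most 5 with $R$ distinguished nodes called *roots*. Each root $u$ has a number $d_u\ge0$. We write $N[u]$ for the set consisting of $u$ and the roots adjacent to it.

**Base graph.** Make each root the top of a complete binary tree of height $h$. The vertices of these trees are called *junctions*. Replace each of the $M=R(2^{h+1}-2)$ tree edges by a *door*.

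A door consists of $J$ *stages*, each a complete binary tree with $s$ leaves, one of which is its *exit*. The top of stage 1 is joined to the upper junction. The exit of stage $j<J$ is joined to the top of stage $j+1$, and the last exit is joined to the lower junction. The *tree of $u$* includes all its junctions and doors.

Junctions and backbone nodes have unique names as features. A door node has as its feature the name of the door and its distance from the upper junction modulo 3. Thus adjacent base nodes have different features, the upward direction is always visible, and features do not depend on the choice of exits.

**Linear forms.** Let $\mathbb F$ be the field with $q=2^m$ elements. Each root $v$ owns $d_v$ variables over $\mathbb F$, which are *present* throughout the trees of the roots in $N[v]$. Let $x$ be the vector of all these variables.

Each junction $c$ with children $c_0,c_1$ has a further variable $z_c$, present on $c,c_0,c_1$ and the two doors between them. It also has a value $b_c\in\mathbb F$ and a coefficient vector $a_c$, supported on the coordinates of $x$ present at $c$. The children receive forms and offsets as follows.

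| Junction | Form | Offset in $G_0$ | Offset in $G_1$ |
|---|---|---|---|
| $c_0$ | $z_c$ | $0$ | $0$ |
| $c_1$ | $z_c+\langle a_c,x\rangle$ | $0$ | $b_c$ |

**Fibers.** Identify $\mathbb F$ with $\mathbb F_2^m$, so that the forms are linear over $\mathbb F_2$. Replace each base node by a *fiber*, built as follows.

- Each bit of each present variable gets a *wire* $y$, which is a pair of nodes $(y,0),(y,1)$. Wires for the same bit in adjacent fibers are connected by two *copy edges*, joining equal values.
- At a non-root junction, a circuit computes the $m$ bits of the form on $m$ new *output wires*. It uses XOR and identity gates. Each gate creates a new wire, and each wire feeds at most two gates.
- A gate has one node for each assignment to its inputs. This node is adjacent to the corresponding nodes of the gate's input and result wires.
- A nonempty path, the *spine*, has one node for each wire, adjacent to both nodes of that wire. We extend the spines so that all fibers have the same size $w$. The first spine nodes of adjacent fibers are joined.

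The feature of a node gives the base feature and says which spine position, wire or gate the node belongs to. It does not give the node's value. The only exception is on the $i$-th output wire $y$ of a junction, where $(y,t)$ also shows the *label* $t+o_i$, with $o$ the offset of that junction.

This defines $G_0$ and $G_1$, which differ only in their labels. Both graphs are connected, as is every fiber. A wire node has one spine neighbor, at most 7 copy edges and at most 6 gate neighbors. All other nodes also have degree at most 14.

If at most $W\ge1$ variables are present at each base node, we can take $w=O(Wm^2)$. Since fibers have equal size, each agent starts above a uniform base node. Doubling $s$ multiplies the number of nodes by at most 3.

### A.2 What the agents can learn

A set $U$ of junctions is *closed* if it contains all roots and the parent of each of its non-root members. Its system is
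$$\mathcal S(U):\qquad \langle a_c,x\rangle=b_c\quad\text{for all }c\text{ with }c_0,c_1\in U.$$
If the part of $U$ in one tree has $t$ leaves, that tree contributes exactly $t-1$ equations.

**Lemma 9.** *The system $\mathcal S(U)$ is solvable if and only if some assignment $(x,z)$ makes the form of every non-root junction in $U$ equal to its offset in $G_1$. In this case, a map that preserves every fiber takes $G_0$ isomorphically to a graph that differs from $G_1$ only in labels at junctions outside $U$.*

*Proof.* If at most one child of $c$ lies in $U$, its condition can be met by choosing $z_c$. If both do, their conditions are equivalent to $z_c=0$ and $\langle a_c,x\rangle=b_c$. This proves the first claim.

An assignment gives a bit $\xi(y)$ on every wire $y$. Map $(y,t)$ to $(y,t+\xi(y))$, permute the gate nodes accordingly, and fix the spines. By linearity, this preserves all edges and all features other than labels. It takes $G_0$ to the graph whose offsets are the values of the forms under the assignment. ∎

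In the *climbing strategy*, each agent that starts in a tree climbs to its root $u$. It explores every fiber on the way by depth-first search, and then explores the fibers of $N[u]$. Other agents stay idle. This takes $O(whJ\log s)$ steps. The first junction that an agent reaches is its *entry*.

**Lemma 10.** *Let $U$ be the smallest closed set containing all entries. The climbing strategy has a readout that always outputs 0 on $G_0$, and outputs 1 on $G_1$ whenever $\mathcal S(U)$ is unsolvable.*

*Proof.* The readout knows the subgraph induced by the explored fibers, and it recognizes wires through the spines. It outputs 0 if and only if one node of every explored wire can be selected so that

- every copy edge between explored fibers has both or neither of its ends selected;
- every explored gate has a node whose neighbors are all selected;
- every selected output node has label 0.

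In $G_0$, selecting all nodes of value 0 works.

Suppose that a selection exists in $G_1$. Read $z_c$ from the fiber of $c$, and each coordinate of $x$ from the fiber of its owner. Set a variable arbitrarily if that fiber is unexplored. Each variable in the form of an explored junction is present along an explored path from this junction to the place where it was read. The circuit therefore receives these same values, and its result equals the offset. By Lemma 9, $\mathcal S(U)$ is solvable. ∎

**Lemma 11.** *Condition on the base nodes at which the agents start. Let $U$ be the smallest closed set that contains every starting junction and the lower junction of every starting door. Suppose that*

- *$\mathcal S(U)$ is solvable, and*
- *for every root $u$, at most $p$ agents start in the tree of $u$ or within base distance $\ell$ of $u$, where $p(\ell+1)\le s/2$.*

*Then every centralized team with $\ell$ steps has conditional advantage at most $M2^{-J}$.*

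*Proof.* Replace $G_0$ by the isomorphic graph from Lemma 9. This preserves the starting distribution, which is uniform within each given fiber. Output nodes have neighbors only in their own fiber. The runs on the two graphs can therefore be coupled to agree until an agent enters the fiber of a junction $c\notin U$. It suffices to bound the probability of this by $2^{-J}$ for each such $c$ in $G_1$.

No agent starts in the door above $c$, at $c$, or below $c$. All choices of exits in this door give isomorphic graphs, through isomorphisms that move only nodes of the door. We may thus choose its exits $e_1,\dots,e_J$ independently and uniformly. Fix the starting nodes and the team's random choices.

Let $E_j$ be the event that the fiber of $e_j$ is visited. It depends only on $e_1,\dots,e_j$, and it implies $E_{j-1}$ for $j>1$. Given $e_1,\dots,e_{j-1}$, consider the run in which stage $j$ has no exit. At most $p$ agents can reach this door, so that run visits the fibers of at most $s/2$ leaves of stage $j$. The real run agrees with it until the fiber of $e_j$ is visited. Hence $E_j$ occurs only if $e_j$ is one of these leaves, and
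$$\Pr[E_j\mid e_1,\dots,e_{j-1}]\le\tfrac12.$$
Reaching $c$ requires $E_J$, which has probability at most $2^{-J}$. ∎

### A.3 Balanced placements

Suppose that the roots form an $L\times L$ torus with $L\ge3$, and let $\mu=k/R$. For a set $S$ of roots, let $\partial S$ be the set of torus edges leaving $S$. An integer vector $(N_u)$ with sum $k$ is *balanced* if $N(S)=\sum_{u\in S}N_u$ satisfies
$$\big|N(S)-\mu|S|\big|\le\frac{\mu}{32}|\partial S|\qquad\text{for all }S.$$
In particular, $7\mu/8\le N_u\le9\mu/8$. When $R=1$, we call the only possible vector balanced.

**Lemma 12.** *There is a constant $C_0\ge2$ such that, if $\mu\ge C_0\Lambda^2$, the counts of $k$ independent uniform roots are balanced with probability at least $1-\delta$.*

*Proof.* We use standard facts on electrical networks [14]. The unit current flow between two nodes has absolute value at most 1 on every edge. Its energy is their effective resistance, which is $O(\log L)$ on the torus.

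Let $f_u$ be the average, over all roots $v$, of the unit current flow from $u$ to $v$. Then $|f_u(e)|\le1$ and $\sum_uf_u=0$. By convexity, $f_u$ has energy $O(\log L)$. Translation invariance gives $\sum_uf_u(e)^2=O(\log L)$ for every edge $e$.

Let $F=\sum_uN_uf_u$. Each $F(e)$ is a sum of $k$ independent centered terms bounded by 1, with total variance $O(\mu\Lambda)$. Bernstein's inequality gives
$$\Pr\big[|F(e)|>\mu/32\big]\le2\exp(-\Omega(\mu/\Lambda)).$$
For large $C_0$, a union bound over the $2R\le2k$ edges leaves failure probability at most $\delta$. The net flow of $F$ out of $S$ is $N(S)-\mu|S|$, which proves the claim. ∎

### A.4 Proof of Theorem 3

**Parameters.** Let $L=\lfloor\sqrt{k/(C_0\Lambda^2)}\rfloor$. If $L\ge3$, the backbone is the $L\times L$ torus, and all its nodes are roots. Otherwise it is a single root. In both cases $\mu=k/R=O(\Lambda^2)$. For the signposted variant, we add a balanced binary tree whose leaves are the roots. This adds $R-1$ nodes.

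Fix a balanced vector $N'$, which exists by Lemma 12, and set $d_u=N'_u-1$. Then $x$ has exactly $k-R$ coordinates. Choose $h$, $J$ and $m$ minimal with
$$M\ge3(k+1)^2(h+1)/\delta,\qquad M2^{-J}\le\delta,\qquad q\ge(k+1)/\delta.$$
This gives $h,J,m=O(\Lambda)$, $M=O(k^2\Lambda)$ and $w=O(\Lambda^4)$. The number of features is $O(Mw)$, and the number of nodes is $O(wMJs)=O(k^2\Lambda^6s)$.

Let $s$ be the largest power of two for which there are at most $n$ nodes. Then $s\ge2$, there are at least $n/3$ nodes, and
$$s=\Omega\big(n/(k^2\Lambda^6)\big).\tag{1}$$

For now, choose all $b_c$ and all permitted entries of the $a_c$ independently and uniformly from $\mathbb F$. With at most $k+1$ agents, the probability that one starts outside the trees is at most $(k+1)R/M\le\delta$.

**The system of $k+1$ agents.** An agent has entry $c$ only if it starts at $c$ or in one of the two doors directly below it. This has probability at most $3/M$. Hence the probability that one agent's entry equals, or is an ancestor of, another's is at most $3(k+1)^2(h+1)/M\le\delta$.

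Call a placement of $k+1$ agents *good* if all start in trees and no such pair exists. For a good placement, the system of Lemma 10 has at least $k+1-R$ equations in $k-R$ unknowns. Its right-hand side is uniform, so it is solvable with probability at most $1/q$.

**The system of $k$ agents.** Call a placement of $k$ agents *good* if all start in trees and the numbers $N_u$ of agents per tree are balanced. The trees have equal size, so Lemma 12 shows that this has probability at least $1-2\delta$.

Fix a good placement, and consider the system of Lemma 11. The tree of $u$ contributes at most $N_u-1$ equations. We claim that the equations can be matched to distinct unknowns that are permitted in them. This is immediate for $R=1$.

On the torus, take any set of equations, and let $S$ be the set of roots of their trees. There are at most $N(S)-|S|$ equations in the set. At least $|\partial S|/4$ roots outside $S$ are adjacent to $S$, and each owns at least $7\mu/8-1\ge\mu/4$ unknowns. The number of unknowns permitted in at least one of the equations is therefore at least
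$$N'(S)-|S|+\frac{\mu}{16}|\partial S|\ \ge\ N(S)-|S|,$$
because both vectors are balanced. Hall's theorem proves the claim.

The determinant of the matched square submatrix is a nonzero polynomial of degree at most $k$ in the coefficients. By the Schwartz–Zippel lemma, it vanishes with probability at most $k/q$. If it does not vanish, the system is solvable.

**Fixing the graphs.** Since $(k+1)/q\le\delta$, averaging gives one choice of the $a_c$ and $b_c$ for which both of the following events have probability at most $\delta$ over the placement:

- the placement of $k+1$ agents is good, but its system is solvable;
- the placement of $k$ agents is good, but its system is unsolvable.

Fix this choice. Lemma 10 gives $k+1$ agents advantage at least $1-3\delta$ in $O(\Lambda^6\log n)$ steps.

Lemma 11 bounds the advantage of $k$ agents by $4\delta=\varepsilon$, provided that $p(\ell+1)\le s/2$. We can always take $p=k$. By (1), this gives the first term of the maximum. Without the added binary tree, at most $(2\ell+1)^2$ roots lie within distance $\ell$ of a given root. For good placements we can then take $p=2\mu(2\ell+1)^2$, which gives the second term.

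In the signposted variant, an agent walks to the first spine node of its fiber and then climbs to the top of the added tree. This uses only features and takes $O(w+hJ\log s+\log R)=O(\Lambda^4\log n)$ steps. ∎

### A.5 Proof of Theorem 5

Let $C_1$ be a large constant. If $k<C_1\Lambda$, then $k$ is bounded and Theorem 3 applies, with the surplus agents idle.

Otherwise let $R=\lfloor k/(C_1\Lambda)\rfloor$ and $\mu=k/R$. The backbone is a path on which consecutive roots are at distance $s$. No two roots are adjacent, so different trees share no variables. Set $d_u=d=\lceil3\mu/2\rceil$, and choose $h$ minimal with $M/R\ge27\mu^2(h+1)/\delta$. Choose $J,m,s$ and the random coefficients as in A.4. Now $w=O(\Lambda^3)$, $M=O(k\Lambda^2)$ and $h,J=O(\Lambda)$, so $s=\Omega(n/(k\Lambda^6))$.

Each tree contains between a $0.99/R$ and a $1/R$ fraction of the base nodes. Each connecting path contains at most a $0.01/R$ fraction.

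Consider $2k$ agents. By a Chernoff bound, the first tree receives between $d+2$ and $3\mu$ of them, except with probability $\delta$. Their entries are then distinct and pairwise incomparable, except with probability $(3\mu)^2\cdot3(h+1)R/M\le\delta$. In that case they collect at least $d+1$ equations in $d$ unknowns. These are solvable with probability at most $1/q$.

Consider $k$ agents. By Chernoff and union bounds, every tree and every connecting path receives at most $d$ of them, except with probability $\delta$. Each tree then contributes fewer equations than it has unknowns. As in A.4, the system of Lemma 11 is unsolvable with probability at most $k/q$. For $\ell<s$ we can take $p=3d$, and $3d(\ell+1)\le s/2$ holds for $\ell\le n/(Ck\Lambda^7)$.

Fix the coefficients by averaging, and apply Lemmas 10 and 11 as before. ∎

## B Proofs for Section 4.2

### B.1 Adding a starting node

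**Lemma 13.** *Let $Q$ be an $n\times n$ stochastic matrix with column sums at most $A$ and $\sum_{x,y}Q(x,y)^2\le B$. Choose a uniform ordered pair $i\ne j$ from $\{1,\dots,k+1\}$. Draw all $X_t$ with $t\ne j$ independently and uniformly, and draw $X_j$ from $Q(X_i,\cdot)$. Then the total variation distance of $(X_1,\dots,X_{k+1})$ from uniform is at most*
$$\frac12\sqrt{\frac{A-1}{k}+\frac{2(B-1)}{k^2}}.$$

*Proof.* The density with respect to the uniform distribution is
$$Z=\frac1{k(k+1)}\sum_{i\ne j}nQ(x_i,x_j).$$
Write $nQ(x,y)=1+\varphi(y)+\psi(x,y)$, where $\varphi(y)=\sum_xQ(x,y)-1$. For uniform arguments, $\varphi$ has mean zero, and $\psi$ has mean zero given either argument. Also $\mathbb E\varphi^2\le A-1$ and $\mathbb E\psi^2\le B-1$.

The $\varphi$-terms are orthogonal to the $\psi$-terms. Two $\psi$-terms are orthogonal unless they have the same unordered pair of indices. Hence
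$$\operatorname{Var}Z\le\frac{A-1}{k+1}+\frac{2(B-1)}{k(k+1)}.$$
The distance equals $\frac12\mathbb E|Z-1|\le\frac12\sqrt{\operatorname{Var}Z}$. ∎

We apply the lemma as follows. Take a network with $k+1$ agents and a pair $(i,j)$. The $k$ real agents take the roles other than $j$. They sample a node from $Q(X_i,\cdot)$, and agent $i$ additionally plays role $j$ from that node.

Marks of the simulated network are kept separate from auxiliary marks. Each simulated step has a constant number of phases of writing, reading and moving. In each phase, agent $i$ visits both of its simulated positions while the others wait.

Applying Lemma 13 to both graphs shows that, on average over $(i,j)$, the advantage drops by at most
$$\sqrt{(A-1)/k+2(B-1)/k^2}.\tag{2}$$
Some fixed pair does at least as well as the average, so no shared randomness is needed.

Below, $\mathcal L$ is the graph Laplacian and $P=I-\mathcal L/(2\Delta)$. The matrix $P$ is symmetric and stochastic, with eigenvalues in $[0,1]$. Sums over $\lambda<1$ run over an orthonormal eigenbasis $(v_\lambda)$ with the constant vector omitted.

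### B.2 Proof of Theorem 6

We first prove a standard return estimate. Fix a node $x$ and $t\ge1$. Let $f=P^t(x,\cdot)$ and $r=f(x)-1/n$, and suppose that $r>0$. Since $\lambda^t(1-\lambda)\le1/t$,
$$\frac1{2\Delta}\sum_{\{u,v\}\in E}(f(u)-f(v))^2=\sum_{\lambda<1}\lambda^{2t}(1-\lambda)v_\lambda(x)^2\le\frac rt.$$
At most $2/r$ nodes have $f>1/n+r/2$, and not all nodes do. By connectivity, $f$ therefore drops by at least $r/2$ along some path of length at most $2/r$. By Cauchy–Schwarz, the left side is at least $r^3/(16\Delta)$. Hence $r\le4\sqrt{\Delta/t}$.

Take $Q=P^t$. Its column sums are 1, and
$$\sum_{x,y}Q(x,y)^2=\operatorname{tr}P^{2t}\le\operatorname{tr}P^t\le1+4n\sqrt{\Delta/t}.$$
For $t=\lceil64\Delta n^2/(\eta k)^4\rceil$, the loss (2) is at most $\eta$.

Agent $i$ samples from $Q$ by walking for $t$ steps. Its two simulated positions then remain connected by a marked trail of length at most $t+2\ell$. The simulation takes $O(\ell(t+\ell))$ steps. ∎

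### B.3 Proof of Theorem 7

Set
$$\theta=\frac{\eta^2}{4(8\Delta+3)},\qquad p=\Big\lfloor\frac{\theta k}D\Big\rfloor,\qquad\alpha=\frac{\theta k^2}{nD},\qquad\beta=\frac{\theta pk^2}{n}.$$
If $p=0$, one agent reads the whole graph in $2n=O(D^3n/k^3)$ steps, which gives the best possible advantage. Assume from now on that $p\ge1$. Then $p\ge\theta k/(2D)$ and $\alpha,\beta\in(0,1)$.

**The sampler.** Start $p$ independent $P$-walks at $x$, and let $K=\{x\}$. Before each of its steps, a walk stops permanently with probability $\alpha$. The process runs in rounds:

1. Every active walk continues until it stops or reaches a node outside $K$.
2. Every walk that is *alone* on a node outside $K$ stops there with probability $\beta$.
3. All newly reached nodes are added to $K$.

Let $Q(x,\cdot)$ be the distribution of the node at which walk 1 stops.

**Its distribution.** Let $\Gamma=\sum_{t\ge0}(1-\alpha)^tP^t$. This matrix is symmetric and positive semidefinite, with column sums $1/\alpha$. Moreover,
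$$\Gamma(x,x)\le\frac1{\alpha n}+\sum_{\lambda<1}\frac{v_\lambda(x)^2}{1-\lambda}=\frac1{\alpha n}+2\Delta\,\mathcal L^+(x,x).$$
By convexity, the pseudoinverse entry $\mathcal L^+(x,x)$ is at most the average effective resistance from $x$. This is at most the diameter, and so at most $2D$. Every entry of $\Gamma$ is therefore at most
$$g=\frac1{\alpha n}+4\Delta D=O(D).$$

Walk 1 visits $y$ at most $\Gamma(x,y)$ times in expectation. At most one walk is ever alone on $y$ while $y\notin K$, so by symmetry this happens to walk 1 with probability at most $1/p$. Thus
$$Q(x,y)\le\alpha\Gamma(x,y)+\beta\min\{\Gamma(x,y),1/p\}.$$
The column sums of $Q$ are at most $1+\beta/\alpha\le1+\theta k$. Also,
$$\sum_{x,y}Q(x,y)^2\le n\max_{x,y}Q(x,y)\le n\Big(\alpha g+\frac\beta p\Big)=1+(4\Delta+1)\theta k^2.$$
The loss (2) is at most $\sqrt{(8\Delta+3)\theta}=\eta/2$.

**The number of rounds.** In expectation, walk 1 ends at most $1/\beta$ rounds alone on a new node.

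To count the rounds in which it shares a new node, fix a second walk and execute the steps within each round in a fixed order. Let $X,Y$ be the positions of the two walks. Define $\Phi=\Gamma(X,Y)$ while both are active, and $\Phi=0$ afterwards. Since $(1-\alpha)P\Gamma=\Gamma-I$, an attempted step of either walk, while both are active, decreases $\Phi$ by $\mathbf 1[X=Y]$ in expectation. Stopping under rule 2 only decreases $\Phi$.

As $0\le\Phi\le g$, the expected number of attempts made from a common position is at most $g$. Every round that ends with both walks on the same new node is followed by such an attempt, because neither is stopped by rule 2. Summing over the other walks, walk 1 stops after an expected
$$1+1/\beta+pg=O(Dn/k^3+k)=O(Dn/k^3)$$
rounds at most, where we used $k\le n^{1/4}$. We cut the process off after $4/\eta$ times this bound and use $x$ if walk 1 has not stopped. By Markov's inequality, this costs at most a further $\eta/2$ in advantage over the two graphs.

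**Execution by the agents.** A group of $p$ agents, including agent $i$ at $x$, walks to the hub and leaves trails. At the hub they keep a map containing the subgraph induced by $K$, the degrees of its nodes, and a trail from each of these nodes to the hub. Nodes of $K$ are marked as such.

In each round, every agent in the group simulates one walk on the map until it stops or tries to leave $K$ from some node $v$. Sampling this outcome needs $O(\log n)=O(D)$ coins. An agent whose walk leaves $K$ follows the trail of $v$ backwards. These agents then step simultaneously to uniform neighbors outside $K$. They record who shares their node, its degree, and its adjacency to the enlarged set $K$. Finally, they follow the signposts back to the hub and update the map.

A round takes $O(D)$ steps, so sampling takes $O(D^2n/k^3)$ steps. The agents then retrace their trails to their starting nodes. Agent $i$ travels between its two simulated positions through the hub, leaving a new trail each time. Each simulated step thus costs $O(D)$ real steps. ∎

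### B.4 Proof of Lemma 8

Let $\pi_b$ be the distribution of the isomorphism type, with features, of the rooted ball of radius $\ell+1$ around a uniform node of $G_b$. Balls of radius $2\ell+2$ have $n^{o(1)}$ nodes. The radius-$(\ell+1)$ balls around the $k+1$ starting nodes are therefore disjoint with probability $1-o(1)$. On this event, the run is distributed as on the disjoint union of these balls. Hence
$$d_{TV}\big(\pi_0^{\otimes(k+1)},\pi_1^{\otimes(k+1)}\big)\ge1-\varepsilon-o(1).$$

Let $\rho=\sum_\tau\sqrt{\pi_0(\tau)\pi_1(\tau)}$. For $t$-fold products, the standard Hellinger bounds give $1-\rho^t\le d_{TV}\le\sqrt{1-\rho^{2t}}$. Thus $\rho^{2(k+1)}\le2\varepsilon+o(1)$. Since $4k\ge2(k+1)$,
$$d_{TV}\big(\pi_0^{\otimes k},\pi_1^{\otimes k}\big)\ge1-\rho^k\ge1-(2\varepsilon)^{1/4}-o(1).$$
By Theorem 2 and Lemma 8 of [1], an agent can identify its radius-$r$ ball $N^r(v)$ in $O(r|N^r(v)|)$ steps, regardless of the other agents. For $r=\ell+1$ this is $n^{o(1)}$ steps. The readout then applies the optimal test between $\pi_0^{\otimes k}$ and $\pi_1^{\otimes k}$. ∎
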